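# Garbage Concentration Can Take Doubly Exponential Time in the Stochastic Garbage Disposal Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how slowly garbage can concentrate in the stochastic garbage disposal game with fixed parameters. We construct connected graphs on $n$ agents, with equal initial loads and initial payoffs of polynomial size, on which the garbage concentrates on one agent with high probability, but only after time $\exp(\exp(cn^3))$. The order $n^3$ is optimal. Under complete disposal, on every connected graph with initial payoffs of polynomial size, the garbage stops moving by time $\exp(\exp(4n^3))$ with high probability. The delay comes from cascades of ties between payoff growth rates. Such cascades also arise spontaneously: on a square grid with $n$ agents and zero initial payoffs, the hierarchy of winners takes time at least $\exp(n^\gamma)$ to freeze with high probability, for some $\gamma>0$.

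## 1. Introduction

Reinforced competition on a network tends to settle into a permanent pattern. For Pólya urns with graph-based interactions, the possible limits are studied in [2, 8]. The time needed to settle is a separate question. Oliveira [13] quantified the onset of monopoly in balls-in-bins processes, and Cotar and Limic [4] studied the attraction time of strongly reinforced walks.

In the stochastic garbage disposal game of Li [11], neighboring agents compete repeatedly. The winner gains payoff and passes garbage to the loser, and a higher payoff makes further wins more likely. The payoffs evolve as in the Bonabeau hierarchy model [3] on a fixed graph [10], without relaxation. Li proved that the payoffs polarize, and asked how the graph affects the rate of garbage concentration. A later paper [12] proves finite-time stabilization for a group-competition variant on complete graphs, and also leaves the time scale open. We know of no earlier bounds on the concentration time.

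Theorem 5 of [11] asserts that, under complete disposal, the concentration time $T$ is almost surely finite on every connected graph. This assertion needs a correction, because $T=\infty$ has positive probability on the path with three vertices (Remark 9). The question is therefore how large $T$ can be when it is finite.

Our first aim is a lower bound. If two neighbors have the same payoff growth rate, their payoff difference is a driftless random walk. A difference of order $t$ then takes time of order $t^2$ to disappear. When the two agents finally exchange roles, their growth rates change, and this can tie another edge whose payoff difference has been growing all along. A cascade of $L$ such ties lasts for a time doubly exponential in $L$. Although a graph has fewer than $n^2$ edges, we construct cascades with $L$ of order $n^3$.

Our second aim is to show that no graph is essentially slower. This needs an argument that also handles many simultaneous ties.

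The construction is described through labeled chips on a line. The elementary move is that of chip-firing [1] and its labeled version [9], except that only chips joined by an edge interact. The idea of recharging a gadget so that it can be reused, with only one move available at a time, appears in the work of Papp and Wattenhofer on minority processes [14]; see also [6]. The upper bound uses an integer-valued energy, as is customary for threshold dynamics [7]. It also uses a noisy form of the classical fact that speed is monotone along the gradient flow of a convex function. The standard facts about Markov processes that we need are in [5].

The contributions are as follows.

- With prepared initial payoffs of polynomial size, concentration can occur with high probability and yet take time $\exp(\exp(cn^3))$.
- An upper bound for all connected graphs shows that the order $n^3$ is optimal.
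- On the same examples, under complete disposal, the tail exponent of $T$ is $\exp(-\Theta(n^3))$ for all initial payoffs and positive initial loads.
- On the square grid with zero initial payoffs, freezing takes at least stretched-exponential time with high probability.

Section 2 defines the model, Section 3 states the results, and Section 4 proves them. Section 5 lists some remaining questions.

## 2. Model

Let $G=([n],E)$ be a connected simple graph with $n\ge2$ and degrees $d_i$. Put
$$Q=\sum_{i=1}^n d_i^2,\qquad\text{so that}\qquad n\le 2|E|\le Q<n^3 .$$
Agent $i$ has garbage load $x_i(t)\ge0$ and payoff $P_i(t)\in\mathbb R$. The total garbage is $M>0$, the total payoff is zero, and $x_{(n)}(t)=\max_i x_i(t)$. All paths are right-continuous.

Fix $a,\beta>0$ and $\alpha\in(0,1]$. Each edge $e$ hosts *games* at the times of an independent rate-one Poisson process $N_e$. In a game on $\{i,j\}$, agent $i$ wins with probability
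$$\frac1{1+\exp\{-\beta(P_i-P_j)\}}.$$
The winner gains payoff $a$ and the loser loses $a$. The winner also passes a fraction $\alpha$ of its garbage to the loser. The *concentration time* is
$$T=\inf\{t: x_{(n)}(u)=M\text{ for all }u\ge t\}\in[0,\infty].$$

For an orientation $\sigma$ of $G$, the *score* $s_i=s_i^\sigma$ is the out-degree of $i$ minus its in-degree. A game *follows* $\sigma$ if the tail of the arc wins. If all games follow $\sigma$, then $P_i(t)/t\to as_i$.

An arc $i\to j$ is *descending* if $s_i>s_j$, and *tied* if $s_i=s_j$. An orientation is *stable* if all its arcs are descending. The *freezing time* is
$$\tau=\inf\{t:\text{all games after time $t$ follow one stable orientation}\}.$$

## 3. Main Results

We begin with the slow examples and the matching upper bound.

**Theorem 1 (Doubly exponential delay).** There is an absolute constant $c>0$ with the following property. For every large $n$ there are a connected graph $G_n$ on $n$ vertices, an agent $\omega$, and initial payoffs with $|P_i(0)|\le4an^5$ such that, for fixed $a,\beta,\alpha$ and equal initial loads, the following hold with probability tending to one:

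1. $x_{(n)}(t)\le \frac34M$ for all $t\le\exp(\exp(cn^3))$, and $\tau\ge \exp(\exp(cn^3))$;
2. $x_\omega(t)\to M$ as $t\to\infty$, and $T<\infty$ if $\alpha=1$.

**Theorem 2 (Upper bound on every graph).** There is a constant $C=C(a\beta)$ with the following property. Take any connected graph and any initial state, and let
$$r\ge\max\Big\{C^Q,\ \max_i|P_i(0)|/a\Big\},\qquad H=r^{5^{2Q+3}} .$$
With probability at least $1-1/r$, we have $\tau\le H$ and, if $\alpha=1$, no garbage moves after time $H$. In particular, $\tau<\infty$ almost surely.

For $\alpha=1$ and initial payoffs of polynomial size, the choice $r=C^{n^3}$ gives
$$\mathbb P\big(\exp(\exp(4n^3))<T<\infty\big)\to0,$$
uniformly over connected graphs. Thus the worst-case order of $\log\log T$, on the event $T<\infty$, is $n^3$.

The next two results require no preparation of the payoffs.

**Corollary 3 (Tail of the concentration time).** There is an absolute constant $c'>0$ such that the following holds for large $n$. On $G_n$, with $\alpha=1$, arbitrary initial payoffs and positive initial loads,
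$$t^{-\exp(-c'n^3)}\le\mathbb P(t<T<\infty)\le t^{-\exp(-4n^3)}$$
for all sufficiently large $t$. The upper bound holds on every connected graph with $n$ vertices.

**Theorem 4 (Slow freezing on the square grid).** There is $\gamma=\gamma(a\beta)>0$ such that, on the $\sqrt n\times\sqrt n$ grid with zero initial payoffs,
$$\mathbb P\big(\tau\ge\exp(n^\gamma)\big)\to1\qquad\text{as }n\to\infty.$$

## 4. Proofs of the Main Results

Replacing $P$ by $P/a$ and $\beta$ by $a\beta$, we assume that $a=1$.

Attach to each game on $\{i,j\}$, $i<j$, an independent *mark* $\xi$ with $\mathbb P(\xi<x)=(1+e^{-\beta x})^{-1}$. Agent $i$ wins exactly when $P_i-P_j>\xi$. Thus an agent who leads by more than $|\xi|$ wins, and $\mathbb P(|\xi|\ge x)\le2e^{-\beta x}$.

For an arc $e=(i\to j)$, put $\chi_e=\mathbf 1_i-\mathbf 1_j$ and call $\langle\chi_e,P\rangle=P_i-P_j$ its *gap*. A game on $e$ adds $\chi_e$ to $P$ if the tail wins, and subtracts $\chi_e$ otherwise. Note that $s^\sigma=\sum_{e\in\sigma}\chi_e$.

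### 4.1. Cascades of ties

For the application to the grid, we allow orientations of a subset $F\subseteq E$. Scores are then computed within $F$. Let $f_i$ be the number of edges at $i$ outside $F$. An arc $i\to j$ is called descending if $s_i-f_i>s_j+f_j$, and tied if $s_i=s_j$ and $f_i=f_j=0$. For $F=E$ these are the earlier definitions.

A *cascade of length $L$* is a sequence $\sigma_0,\dots,\sigma_L$ of orientations of $F$ such that:

- for $k<L$, one arc $e_k$ of $\sigma_k$ is tied and all others are descending;
- $\sigma_{k+1}$ is obtained from $\sigma_k$ by reversing $e_k$;
- all arcs of $\sigma_L$ are descending.

Reversing a tied arc creates a score difference of $4$, so $e_k$ and $e_{k+1}$ lie on different edges.

Let $\Delta$ be the maximum degree of $G$. For $g\ge2^{32}$, put $\eta(t)=(g+t)^{3/4}$. An edge $e$ is *$g$-regular* if
$$|N_e(t)-t|\le\frac{\eta(t)}{4\Delta}\qquad\text{for all }t\ge0,$$
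and each game on $e$ satisfies $|\xi|<\eta(t)$, where $t$ is the time of the game.

These events are independent for different edges. By Chernoff bounds, their probability tends to one as $g\to\infty$ with $\Delta$ fixed. If $g=n^5$, then $\eta(t)/(4\Delta)\ge(g+t)^{11/20}/4$, and the same bounds show that all edges are $g$-regular with probability $1-o(1)$.

**Lemma 5 (Duration of a cascade).** Let $\sigma_0,\dots,\sigma_L$ be a cascade, and suppose that every arc of $\sigma_0$ has initial gap at least $g$. Almost surely on the event that all edges in $F$ or adjacent to $F$ are $g$-regular, there are finite times $0=t_0<\dots<t_L$ such that:

1. $g+t_k\ge g^{(5/4)^k}$;
2. for $k<L$, all games on $F\setminus\{e_k\}$ during $(t_k,t_{k+1}]$ follow $\sigma_k$;
3. all games on $F$ after $t_L$ follow $\sigma_L$.

Moreover, $\tau\ge t_{L-2}$ if $L\ge2$.

*Proof.* We use the following induction hypothesis, which holds for $k=0$. At time $t_k$, every arc of $\sigma_k$ has gap at least $2\eta(t_k)$, and $e_k$, if it exists, has gap at least $(g+t_k)/2$.

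Let $k<L$. Write $D(t)$ for the gap of $e_k$, and set
$$t_{k+1}=\inf\{t>t_k:D(t)\le-2\eta(t)\}.$$
Take a finite $t\in(t_k,t_{k+1}]$ such that all games on $F\setminus\{e_k\}$ during $(t_k,t]$ follow $\sigma_k$. Let $U$ be the number of games on $e_k$ in this period that go against $\sigma_k$. Each such outcome lowers $D$ by $4$, and any other gap by at most $2$, compared with the opposite outcome. Regularity therefore gives
$$|D(t)-D(t_k)+4U|\le\eta(t), \tag{1}$$
and every other arc of $\sigma_k$ has gap at least
$$2\eta(t_k)+(t-t_k)-\eta(t)-2U. \tag{2}$$

If $U=0$, then (2) is at least $\eta(t)$, because $\eta'\le1/2$.

Suppose that $U>0$. Just before the first contrary game on $e_k$, we had $D<\eta(t)$. By (1), $D(t_k)\le2\eta(t)$, and hence
$$g+t_k\le4\eta(t). \tag{3}$$
Since $D(t)\ge-2\eta(t)-2$, inequality (1) also gives $4U\le6\eta(t)$. Thus (2) is at least
$$g+t-8\eta(t)\ge\frac{g+t}2\ge2\eta(t). \tag{4}$$

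In both cases the gaps exceed the marks. There can therefore be no first game against $\sigma_k$ on $F\setminus\{e_k\}$ during $(t_k,t_{k+1}]$. This proves assertion 2.

To see that $t_{k+1}<\infty$, we use $\tau<\infty$ from Theorem 2, whose proof is independent of this lemma. If $t_{k+1}=\infty$, the final stable orientation agrees with $\sigma_k$ on $F\setminus\{e_k\}$. It cannot contain $e_k$, which would be tied, so it contains the reverse of $e_k$. Then $D(t)/t\to-4$, contradicting $t_{k+1}=\infty$.

At $t=t_{k+1}$, inequality (1) forces $U>0$. Now (4) and the definition of $t_{k+1}$ give the induction hypothesis for $k+1$. By (3) and $g\ge2^{32}$,
$$g+t_{k+1}\ge\Big(\frac{g+t_k}4\Big)^{4/3}\ge(g+t_k)^{5/4}.$$
This proves assertion 1. Assertion 3 follows from the case $U=0$ of the argument above.

Finally, (3) and regularity imply that $e_{L-1}$ hosts a game during $(t_{L-2},t_{L-1}]$. That game goes against $\sigma_L$, so $\tau\ge t_{L-2}$. ∎

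### 4.2. A cascade of cubic length

A *chip system* is an oriented graph whose vertices, called chips, occupy integer levels. It is *admissible* if no arc has its tail below its head and at most one arc has both ends on the same level. If there is such an arc, its ends *collide*: the tail sinks one level, the head rises one level, and the arc is reversed. Otherwise the system stops.

A collision changes the score of each chip by twice the change in its level. This will allow us to turn a chip system into a cascade.

**Lemma 6 (A long chip system).** There is an absolute constant $C_0\ge5$ such that, for every $m\ge2$, some system of at most $C_0m$ chips remains admissible and stops after $L\ge m^3$ collisions. In addition:

1. all levels stay in $[-5m,5m]$;
2. the chips split into three ordered classes, and every initial arc goes from an earlier class to a later one;
3. the last collision raises a chip $z$ of degree one that has not collided before.

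*Proof.* We prescribe the initial levels and the sequence of collisions. The edges are the pairs that ever collide. Each edge is initially directed away from the chip that sinks in the first collision of that pair. We must then check:

> $(*)$ The tail of each arc is strictly above its head, except immediately before a collision of that pair.

We will use the following observation.

> **(M)** Suppose that, during some period, the tail of an arc only sinks, the head only rises, and the two collide. Suppose also that their collision opens the period or shares a chip with the preceding collision. Then they collide only once in the period, and $(*)$ holds for them throughout it.

Indeed, their level difference is monotone, and the preceding collision strictly decreases it.

*Step 1: a reversible pass with $\Theta(m^2)$ collisions.* For $i=1,\dots,m$, concatenate the sequences
$$0,1,\dots,i,\ i-1,\dots,-i,\ -i+1,\dots,-1,$$
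where the sequence for $i=1$ is $0,1,0,-1$. This gives a nearest-neighbor path $\kappa_1,\dots,\kappa_J$ with $J=2m(m+1)$. Let $o_j(k)$ count the occurrences of $k$ among its first $j$ terms.

After $q$ complete sequences, this count is $2q$ at $k=0$, is $2(q-|k|)+1$ for $1\le|k|\le q$, and is zero elsewhere. An incomplete sequence adds at most two visits to each level. Hence
$$|o_j(k)-o_j(k+1)|\le4\qquad\text{for all }j,k.$$

Put four chips of type $A$ and four of type $B$ on each level of $[-m,m]$. We call these the *main chips*. Collision $j$ occurs at level $\kappa_j$, raises an $A$-chip, and lowers a $B$-chip. For $j>1$, one participant is the chip that has just arrived at $\kappa_j$. The other is any chip of the required type on that level.

After $j$ collisions, the numbers of $A$-chips and $B$-chips on level $k$ are, respectively,
$$4\cdot\mathbf 1_{\{|k|\le m\}}+o_j(k-1)-o_j(k),\qquad 4\cdot\mathbf 1_{\{|k|\le m\}}+o_j(k+1)-o_j(k). \tag{5}$$
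These expressions are never negative, so the required chips are always available.

Let $\ell_j$ be the vector of levels after $j$ collisions, and set
$$\ell'_j=\ell_j-\mathbf 1_A+\mathbf 1_B.$$
In $\ell'_j$, both members of the $j$th pair are on level $\kappa_j$. If they collide with the $A$-chip sinking, the result is $\ell'_{j-1}$. Thus the same pairs can collide in reverse order, taking $\ell'_J$ to $\ell'_0$.

We perform $m$ *passes*, numbered $p=0,\dots,m-1$:
$$\ell_0+2p\ \longrightarrow\ \ell_J+2p\quad(p\text{ even}),\qquad \ell'_J+2p\ \longrightarrow\ \ell'_0+2p\quad(p\text{ odd}).$$
They contain $mJ\ge m^3$ collisions in total. Between consecutive passes we need a *reset*, which lifts the type that has just risen by one level and the other type by three levels. The main chips always stay in $[-m-1,3m]$.

*Step 2: resets with boundedly many new chips.* A *block* is a set of chips on consecutive levels, one on each. At $j=0$ and $j=J$, the functions of $k$ in (5) are bounded and have boundedly many jumps. So at the end of any pass, each type splits into $O(1)$ blocks. This remains true after one chip is removed.

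Let $v$ be the chip that rose, and $w$ the chip that sank, in the last collision of a pass. The reset lifts the following blocks by one level, in this order:

- the block $\{v\}$;
- blocks partitioning the other chips of $v$'s type;
- blocks partitioning $w$'s type, twice over;
- blocks partitioning $w$'s type with $w$ removed;
- the block $\{w\}$.

The lifting is done by *auxiliary chips*, each of which only ever rises or only ever sinks. There is one *descent* for each block, and one *ascent* between consecutive descents.

In a descent, a new auxiliary chip, the *carrier*, collides on successive levels and sinks each time. Its partner is the member of the current block on that level, if there is one, and otherwise an auxiliary rising chip. The first carrier of a reset starts on the level that $v$ has just reached, and the other descending carriers start on level $4m$. The last carrier stops after colliding with $w$.

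Every other descent ends with a collision on level $-4m$, with a new rising chip. This chip is the carrier of the next ascent. It collides with auxiliary sinking chips on successive levels, up to level $4m$, where its partner is the carrier of the next descent. Carriers are never reused.

After the last pass, we perform only the descent for $\{v\}$. Its final partner, on level $-4m$, is a new chip $z$.

To count the auxiliary chips, begin with one spare rising chip and one spare sinking chip on each level strictly between $-4m$ and $4m$. When a carrier uses the spares on an interval of levels, they all shift by one. Only one level is left without a spare, and we supply a new chip there. A carrier uses at most two such intervals, so a reset needs $O(1)$ new chips. Every new chip is in place from the beginning and rests until its first use. The total number of chips is therefore $O(m)$.

*Step 3: verification of $(*)$.* There are three kinds of edges.

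*Two auxiliary chips.* Their collision shares a carrier with the preceding collision. Observation (M) applies to the entire history.

*Two main chips.* Observation (M) applies during each pass. At the end of a pass, $v$ is two levels above $w$. Every other adjacent pair is at least three levels apart, because one of its members also took part in the collision following theirs. The reset first lifts the upper member of each pair by one, and then the lower member by three. Thus only $v$ and $w$ become level, and they do so at the last collision of the reset. Their collision opens the next pass.

*An auxiliary chip and a main chip.* The auxiliary chip is the carrier of a descent, and the pair collides once. During that descent, the main chip moves only in this collision. A carrier waiting on level $4m$ is above all main chips, and one resting on level $-4m-1$ is below all of them. It remains to consider the first carrier of a reset before its descent, and the last carrier after its descent.

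A main chip with $d\ge1$ collisions per pass moves in cycles of the form
$$y\ \xrightarrow{\text{pass}}\ y+d\ \xrightarrow{\text{reset}}\ y+d+1\ \xrightarrow{\text{pass}}\ y+1\ \xrightarrow{\text{reset}}\ y+4 .$$
The level it reaches at the end of a rising pass is higher than all its earlier levels. Hence $v$ stays strictly below the first carrier until the last collision of the pass. Also, the chip never returns below the level at which it began a rising pass. The last carrier rests two levels below the point where $w$ begins such a pass, so it stays strictly below $w$.

This proves $(*)$. For assertion 2, take as classes the auxiliary sinking chips, then $B$, and then $A$ together with the auxiliary rising chips. Assertions 1 and 3 hold by construction. ∎

**Proof of Theorem 1.** Apply Lemma 6 with $m=\lfloor n/(200C_0)\rfloor$, and put $K=\lfloor0.3n\rfloor$. Both the number of chips and the absolute values of their levels are at most $n/200$.

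Add a vertex $\omega$ and an arc $v\to\omega$ for every chip $v\ne z$. Let $\tilde s_v$ be the resulting score of chip $v$, and let $\ell(v)$ be its initial level. Define
$$\rho_v=\tilde s_v-2\ell(v)+K\in[0.28n,\,0.32n].$$
Complete the oriented graph $(G_n,\sigma_0)$ as follows.

- Add a pool of $\max_{v\ne z}\rho_v$ vertices. For each chip $v\ne z$, draw arcs to $v$ from the first $\rho_v$ of them.
- Add $\rho_z$ leaves with arcs to $z$.
- Make all remaining vertices leaves with arcs to $\omega$. There are at least $0.35n$ of these.

The graph is connected. The score of each chip is now twice its level minus $K$, and collisions preserve this relation. Chip scores thus stay in $[-0.31n,-0.28n]$. Pool vertices and leaves have positive scores, while $s_\omega\le-0.35n$.

Consequently, all added arcs remain descending. An arc between chips is tied if its ends are level, and descending otherwise. The collisions therefore form a cascade of length $L\ge m^3$, with $F=E$.

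Let $g=n^5$. Give payoff $4g$ to the pool and the leaves, payoffs $3g,2g,g$ to the three classes of chips, and payoff $0$ to $\omega$. Then subtract the mean. All gaps of $\sigma_0$ are at least $g$, so Lemma 5 applies with probability $1-o(1)$. It gives
$$\min\{\tau,t_{L-1}\}\ge t_{L-2}\ge g^{(5/4)^{L-2}}-g\ge\exp(\exp(cn^3)).$$

Up to time $t_{L-1}$, neither $z$ nor $\omega$ wins a game. No garbage leaves the set formed by $z$ and its leaves, or the set formed by $\omega$ and its leaves. These sets are disjoint, and each holds at least $M/4$. This proves assertion 1.

After $t_L$, all games follow $\sigma_L$, whose only sink is $\omega$. The bounded quantity $\sum_i s_i^{\sigma_L}x_i$ decreases in each game by at least the amount of garbage transferred. The total amount transferred is thus finite, and all loads converge. Every agent other than $\omega$ wins infinitely often, so its limiting load is zero. If $\alpha=1$, induction in decreasing order of score shows that each of these agents is permanently empty after a finite time. ∎

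### 4.3. The upper bound

The *energy* of an orientation $\sigma$ of $G$ is $|s^\sigma|^2$, an integer in $[0,Q]$.

**Lemma 7 (Energy increase).** Reversing a nonempty set of non-descending arcs of an acyclic orientation strictly increases its energy.

*Proof.* Let $y$ be the sum of $\chi_e$ over these arcs. Then $\langle s,y\rangle\le0$, and $y\ne0$ by acyclicity. Hence
$$|s-2y|^2=|s|^2-4\langle s,y\rangle+4|y|^2>|s|^2. \qquad ∎$$

Call a game a *disturbance* if its winner did not have the strictly larger payoff, or if it changes $\operatorname{sgn}(P_i-P_j)\in\{-1,0,1\}$ for some edge $\{i,j\}$.

**Lemma 8 (Disturbances are rare).** From any initial state, the expected number of disturbances up to time $u\ge1$ is at most $C_1Q^2u^{2/3}$, where $C_1=C_1(\beta)$.

*Proof.* Define the convex function
$$\Phi(P)=\sum_{\{i,j\}\in E}\varphi(P_i-P_j),\qquad \varphi(x)=\frac2\beta\log\cosh\frac{\beta x}2.$$
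The drift of $P$ is $b=\nabla\Phi(P)$, and $|b|^2\le Q$. Applying the generator to $\Phi$ gives $|b|^2+\Lambda$, where $\Lambda$ is a sum of nonnegative Taylor remainders.

For each edge, retain only the remainder caused by its own games. Since $\varphi''(x)\ge\frac\beta2e^{-\beta|x|}$, we obtain
$$\Lambda\ge\beta e^{-2\beta}\sum_{\{i,j\}\in E}e^{-\beta|P_i-P_j|}.$$
The rate of disturbances is at most
$$\sum_{\{i,j\}\in E}\Big(e^{-\beta|P_i-P_j|}+2n\,\mathbf 1_{\{|P_i-P_j|\le2\}}\Big)\le C(\beta)\,n\Lambda .$$

Put $\varepsilon(t)=\mathbb E|b(t)|^2$. Over a time interval of length $h$, the martingale part of $P$ has mean squared increment $2|E|h\le Qh$. Dynkin's formula, convexity and the Cauchy–Schwarz inequality give
$$\begin{aligned}
\int_t^{t+h}\big(\varepsilon(v)+\mathbb E\Lambda(v)\big)\,dv
&=\mathbb E\big[\Phi(P(t+h))-\Phi(P(t))\big]\\
&\le\mathbb E\langle b(t+h),P(t+h)-P(t)\rangle\\
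&\le\int_t^{t+h}\frac{\varepsilon(t+h)+\varepsilon(v)}2\,dv+Q\sqrt h .
\end{aligned}$$
Therefore
$$\int_t^{t+h}\mathbb E\Lambda(v)\,dv\le\frac12\int_0^h\big(\varepsilon(t+h)-\varepsilon(t+v)\big)\,dv+Q\sqrt h .$$

Integrate over $t\in[0,u]$. For each $v\in[0,h]$, the integral of $\varepsilon(t+h)-\varepsilon(t+v)$ telescopes and is at most $Qh$. It follows that
$$\int_h^u\mathbb E\Lambda(v)\,dv\le\frac{Qh}2+\frac{Qu}{\sqrt h}.$$
Take $h=u^{2/3}$. The interval $[0,h]$ contains $|E|h$ games on average, and $n\le Q$, so the lemma follows. ∎

**Proof of Theorem 2.** Throughout, $C$ is large in terms of $\beta$, and $r\ge C^Q$. For $0\le j\le Q+1$, define
$$h_j=r^{5^{Q+1-j}},\qquad H_j=r^{5^{Q+2+j}}.$$
Then $h_j=h_{j+1}^5$ and $H_{j+1}=H_j^5$. Also $h_{Q+1}=r$, $H_0=h_0^5$ and $H_{Q+1}=H$.

*Step 1: a random walk for each unstable orientation.* Let $\sigma$ be acyclic but not stable, and let $S$ be its set of non-descending arcs. Let $\theta$ be the point of the convex hull of $\{\chi_e:e\in S\}$ closest to the origin. Acyclicity gives $\theta\ne0$, and minimality gives $\langle\theta,\chi_e\rangle\ge|\theta|^2$ for $e\in S$.

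Rescale $\theta$ so that $\max_{e\in\sigma}|\langle\theta,\chi_e\rangle|=1$. It is a nonnegative combination of the $\chi_e$ with $e\in S$, and
$$\langle\theta,\chi_e\rangle>0\ \ (e\in S),\qquad\langle\theta,s^\sigma\rangle\le0,\qquad|\theta_i|\le n. \tag{6}$$
The last bound holds because $G$ is connected and the coordinates of $\theta$ sum to zero.

The compound Poisson process
$$W_\sigma(t)=\sum_{e\in\sigma}\langle\theta,\chi_e\rangle N_e(t)$$
has nonpositive drift, jumps of size at most one, and variance rate at least one. For $x,t\ge1$,
$$\mathbb P\Big(\inf_{[0,t]}W_\sigma\ge-x\Big)\le\frac{3(x+1)}{\sqrt t}. \tag{7}$$
To see this, subtract the drift, which only increases the process, and stop on leaving $[-x,\sqrt t]$. By optional stopping, the probability of leaving at the top is at most $(x+1)/\sqrt t$. The mean exit time is at most $(x+1)(\sqrt t+1)$. Markov's inequality gives (7).

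*Step 2: the good event.* We claim that the following hold together with probability at least $1-1/r$.

**(a)** In every interval $(t,t+u]$ with $t\le H$ and $u\ge r$, there are at most $u^{3/4}$ disturbances, and the number of games on each edge is within $u^{3/4}$ of $u$.

**(b)** Every game, at any time $t$, has $|\xi|<\frac14\max\{r,t-H\}$.

**(c)** For every acyclic unstable $\sigma$ and every $j\le Q$, the process $W_\sigma$ falls below $-H_j^{11/10}$ by time $H_{j+1}$.

Put $k=\lceil2C_1Q^2u^{2/3}\rceil$. By Lemma 8, from any state the probability of at least $k$ disturbances within time $u$ is at most $1/2$. By the strong Markov property, the probability of at least $ik$ disturbances is at most $2^{-i}$.

Combine this with Chernoff bounds. For a fixed interval of length $u\ge r-2$, condition (a) with $u^{3/4}/2$ in place of $u^{3/4}$ fails with probability at most $\exp(-u^{1/20})$. These stronger bounds for intervals with integer endpoints imply (a).

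The expected number of marks violating (b) is $O_\beta(QHe^{-\beta r/4})$. Since $\log H\le r^{1/40}$, a union bound shows that (a) or (b) fails with probability at most $1/(2r)$. By (7), condition (c) fails with probability at most $2^Q(Q+1)\cdot6r^{-7/5}\le1/(2r)$. This proves the claim, and we assume (a)–(c) from now on.

*Step 3: choosing a scale.* An open time interval is *quiet* if it contains no disturbance. In a quiet interval of length at least $r$ within $[0,H]$, every edge hosts a game. The payoffs therefore define a single acyclic orientation throughout the interval, and all its games follow that orientation. By (a), for $h\ge r$, every interval of length $h^5$ in $[0,H]$ contains a quiet interval of length $h$.

Let $\mathcal E_j$ be the largest energy of the orientation of a quiet interval of length $h_j$ in $[0,H_j]$. These integers satisfy
$$0\le\mathcal E_0\le\dots\le\mathcal E_{Q+1}\le Q.$$
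Hence $\mathcal E_j=\mathcal E_{j+1}$ for some $j\le Q$. Choose a quiet interval $(t_*,t_*+h_j)\subset[0,H_j]$ whose orientation $\sigma$ has energy $\mathcal E_j$. Lemma 7 gives the following.

> $(\dagger)$ If all descending arcs of $\sigma$ have positive gaps in a quiet interval of length at least $h_{j+1}$ within $[0,H_{j+1}]$, then that interval has orientation $\sigma$.

*Step 4: the descending arcs persist.* Let $h_j\le u\le H_{j+1}-t_*$. Suppose that all descending arcs of $\sigma$ have positive gaps throughout $(t_*,t_*+u)$, as they do for $u=h_j$.

The disturbances cut this interval into at most $2u^{3/4}$ quiet pieces. Pieces of length at least $h_{j+1}$ have orientation $\sigma$, by $(\dagger)$. Each shorter piece contains at most $2h_{j+1}$ games per edge. Counting the disturbances as well, at most $5u^{3/4}h_{j+1}$ games per edge in $(t_*,t_*+u]$ go against $\sigma$. Thus
$$|P_i(t_*+u)-P_i(t_*)-s_i^\sigma u|\le11n\,u^{3/4}h_{j+1}\le u/4 .$$

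Every descending arc consequently has gap at least $u/2$ at time $t_*+u$. So there is no first time in $(t_*,H_{j+1}]$ at which such a gap is nonpositive. By (b), all games on descending arcs in this period follow $\sigma$.

*Step 5: the orientation $\sigma$ is stable.* Suppose not, and put $Z(t)=\langle\theta,P(t)\rangle$. During $(t_*,H_{j+1}]$, games against $\sigma$ occur only on $S$. By (6),
$$Z(t)-Z(t_*)\le W_\sigma(t)-W_\sigma(t_*)\qquad(t_*\le t\le H_{j+1}).$$
Each game changes $Z$ and $W_\sigma$ by at most one. By (a), an interval of length at most $H_j$ in $[0,H]$ contains at most $QH_j$ games. Also $|Z(0)|\le n^2r$.

Let $t_*+h_j\le t\le H_{j+1}$. The interval $(t-h_j,t)$ contains a quiet interval of length $h_{j+1}$, which has orientation $\sigma$ by $(\dagger)$. At any time $t'$ in it, $Z(t')\ge0$. Therefore
$$\begin{aligned}
W_\sigma(t)&\ge W_\sigma(t')-QH_j\\
&\ge W_\sigma(t_*)-Z(t_*)-QH_j\\
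&\ge-3QH_j-n^2r\ \ge\ -H_j^{11/10}.
\end{aligned}$$
For $t\le t_*+h_j$, we have $W_\sigma(t)\ge-QH_j$ directly. This contradicts (c).

*Step 6: conclusion.* All arcs of $\sigma$ are descending. As long as the games after $t_*$ follow $\sigma$, condition (a) keeps every gap at least $u/2$ at time $t_*+u$, for all $u\ge h_j$. Condition (b) then forces the next game to follow $\sigma$. Hence $\tau\le t_*\le H_Q$.

Finally, every edge hosts a game in each of the $n$ successive intervals of length $r$ after $t_*$. If $\alpha=1$, all garbage has therefore reached sinks of $\sigma$ by time $t_*+nr\le H$, and it never moves again. ∎

### 4.4. Unprepared initial payoffs

Consider a cascade of positive length. Suppose that $4R$ games are played on each edge of $F$, and $R$ further games on $e_0$, all following $\sigma_0$. This adds
$$4R\,s^{\sigma_0}+R\,\chi_{e_0} \tag{8}$$
to the payoffs, and increases every gap of $\sigma_0$ by at least $2R$.

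**Proof of Corollary 3.** For the upper bound, take $r=t^{5^{-2Q-3}}$ in Theorem 2 and use $5^{2Q+3}\le e^{4n^3}$.

For the lower bound, fix $n$. Let $\mathcal R_g$ be the set of payoff vectors for which all gaps of $\sigma_0$ are at least $g$. By (8), for any $g_0$ there is positive probability that $P(1)\in\mathcal R_{g_0}$ and all games up to time $1$ follow $\sigma_0$.

Now start anywhere in $\mathcal R_g$, and consider the gap increments that would result if all games followed $\sigma_0$. The increment on $e_0$ is a centered random walk, with some variance rate $\nu>0$. By Donsker's theorem, the probability that it stays above $-g/2$ for time $g^2/\nu$, and ends above $g$, converges to a positive absolute constant as $g\to\infty$.

The other increments have positive drift, so they do the same with probability tending to one. All marks in this period are smaller than $g/2$ in absolute value, also with probability tending to one. Hence, for all large $g$, there is probability at least an absolute constant that every game follows $\sigma_0$ and the process ends in $\mathcal R_{2g}$.

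Fix a large $g_0$ and iterate. For $g=2^ig_0$, the process reaches $\mathcal R_g$ before either $z$ or $\omega$ has won, with probability at least $c_1g^{-\mu}$. Here $\mu$ is absolute and $c_1>0$ does not depend on $i$.

With conditional probability at least $1/2$, Lemma 5 then applies. Both $z$ and $\omega$ hold positive garbage, so the proof of Theorem 1 gives
$$g^\lambda-g\le T<\infty,\qquad\lambda=(5/4)^{L-1}.$$
Choose the least such $g$ with $g^\lambda-g>t$. This yields $\mathbb P(t<T<\infty)\ge c_2t^{-\mu/\lambda}$, where $c_2>0$ does not depend on $t$. Since $L$ is at least a constant multiple of $n^3$, the lower bound follows. ∎

**Proof of Theorem 4.** For odd $k$, consider the staircase path $v_0,\dots,v_{2k}$ in $\mathbb Z^2$, where
$$v_{2i}=(i,i),\qquad v_{2i+1}=(i+1,i).$$
Direct its edges from even indices to odd indices. Designate the neighbors of the path as follows.

- The *sources* are $(0,-1)$, the points $(i-1,i)$ for $0\le i\le k+1$, and the points $(i+1,i-1)$ for odd $i\in[0,k]$.
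- The *sinks* are $(k+1,k)$ and the points $(i+1,i-1)$ for even $i\in[0,k]$.

No two sources are adjacent, and no two sinks are adjacent. Let $F$ consist of all edges incident to the path, a source or a sink. Direct edges out of the sources and into the sinks. An arc out of a source is descending however the path is directed, because its tail has $s-f=4$ and its head has $s+f\le2$. The same holds for arcs into sinks.

The initial scores along the path are
$$-2,\,-2,\,0,\,-2,\,0,\,\dots,\,-2,\,0 .$$
Reverse the path edges in order, starting with $v_0v_1$. The scores change as follows.

| Vertex | Successive scores |
|---|---|
| $v_0$ | $-2,\ -4$ |
| odd index | $-2,\ 0,\ 2$ |
| interior even index | $0,\ -2,\ -4$ |
| $v_{2k}$ | $0,\ -2$ |

At each stage, the next path edge is tied and all other path edges are descending. This is a cascade of length $2k$.

Fix an integer $g\ge2^{32}$ such that each edge is $g$-regular with probability at least $1/2$. Consider the following event.

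- During $[0,1]$, the edge $e_0$ hosts $5g$ games, every other edge of $F$ hosts $4g$ games, and the other edges adjacent to $F$ host none.
- The marks of these games exceed $40g$ in absolute value, with the sign that favors the tail.
- With time counted from $1$, all edges in or adjacent to $F$ are $g$-regular.

This event depends on the clocks and marks of $O(k)$ edges. Its probability is at least $e^{-C_2k}$ for some $C_2=C_2(\beta)$. On this event, the payoff differences on $F$ are at most $34g$ during $[0,1]$, so all these games follow $\sigma_0$. By (8) and Lemma 5,
$$\tau\ge g^{(5/4)^{2k-2}}-g .$$

Let $k$ be the largest odd integer not exceeding $(\log n)/(2C_2)$. The grid contains at least a constant multiple of $n/\log^2n$ translates of the construction that use disjoint sets of clocks. Each succeeds independently with probability at least $n^{-1/2}$. So one succeeds with probability tending to one, and then $\tau\ge\exp(n^\gamma)$ for a suitable $\gamma>0$. ∎

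**Remark 9 (Concentration need not occur).** On the path with three vertices, directing both edges away from the middle gives a stable orientation, that is, a cascade of length zero. Prescribe sufficiently many initial wins for the middle agent and apply Lemma 5. With positive probability, the middle agent wins every game. If both end agents start with garbage, they keep it, and $T=\infty$. The proof of [11, Theorem 5] shows that a further merger of garbage has positive probability, which does not imply that one occurs almost surely. None of our proofs uses that theorem.

## 5. Discussion and Future Research

For fixed parameters, complete disposal and initial payoffs of polynomial size, the worst finite concentration time is $\exp(\exp(\Theta(n^3)))$, in the high-probability sense of Theorems 1 and 2. The constants multiplying $n^3$ in the two bounds do not match. Long periods of apparent stability therefore need not reveal the final state: in our examples, the agent $z$ loses every game for a doubly exponential time and still ends with no garbage.

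Theorem 1 uses prepared initial payoffs. From zero payoffs, Corollary 3 gives the optimal order for the logarithm of the tail exponent, but our high-probability bound, Theorem 4, is only stretched exponential and concerns $\tau$ rather than $T$. It remains open whether a doubly exponential delay can be typical from zero payoffs.

The true order of the freezing time on the grid is also open. Theorems 2 and 4 place it between $\exp(n^\gamma)$ and $\exp(\exp(O(n)))$. Closing this gap would require bounds on the length of the cascades that form spontaneously.
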